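# Shift-Adjusted Neyman–Pearson Classification Needs Overlap in Exactly Two Dimensions under a Monotone Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neyman–Pearson classification in a target population known only through $m$ unlabeled observations and its prevalence. There are $n$ labeled source observations, and the two populations share a monotone single index model on $\mathbb R^d$ up to an unknown baseline shift. We ask in how many dimensions the covariate laws must overlap, once the target is translated to absorb that shift. One dimension is not enough: uniform consistency fails even if every linear score has density ratio at most $1+\varepsilon$. Two dimensions are enough. If the density ratios of all planar projections have second moment at most $\kappa\ge2$, the minimax error is of order $\sqrt{\kappa d\log n/n}+1/\sqrt m$, for $d\ge3$, $n\gtrsim(\kappa d)^2$ and $m\ge(d\log d)^2$. Overlap in any larger fixed number $k<d$ of dimensions gives the same order, logarithm included. The rule attaining this rate needs no smoothness, margin condition or knowledge of $\kappa$. It controls the false positive rate in finite samples even without overlap. Its computing cost is exponential in $d$.

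**Contents**

1. Overlap Affecting Classification
2. Weighting and Dimension Reduction
3. Preliminaries
4. Assumptions and the Proposed Rule
5. Control of True/False Positive Rate
6. Lower Bounds
7. Analysis under Arbitrary Covariate Laws
8. Implementation Notes

## 1 Overlap Affecting Classification

**Example 1.1.** Let the covariates follow $N(0,4I_d)$ in the source and $N(0,I_d)$ in the target. Importance weighting divides the effective sample size by the second moment of the density ratio. Here that moment is $(16/7)^{d/2}$, about $1.5\times10^7$ when $d=40$. For any two linear scores it is at most $16/7$, whatever $d$ is.

Next let the source and target be uniform on concentric spheres of radii 2 and 1, with $d\ge4$. No density ratio exists. Yet the sphere of radius $r$ projects onto a plane with density proportional to $r^{-2}(1-|y|^2/r^2)^{(d-4)/2}$ on $|y|<r$, so every planar density ratio is at most 4.

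Thus full overlap can be useless while low-dimensional overlap is good. We determine which kind matters in the model of Qiu, Zhao and Zheng (QZZ below). The source and target covariates have laws $P$ and $Q$ on $\mathbb R^d$, and their respective risks $\mathbb P(Y=1\mid X=x)$ are
$$f(x)=\varphi(\theta^Tx),\qquad \eta(x)=\varphi(\Delta+\theta^Tx),\tag{1.1}$$
with $\varphi$ nondecreasing. All of $P,Q,\varphi,\theta,\Delta$ are unknown. We observe $n$ labeled source subjects and $m$ unlabeled target subjects, and we know the prevalence $p=Q\eta$. Here $\mu g$ means $\int g\,d\mu$.

A rule is a measurable map $R:\mathbb R^d\to[0,1]$, with
$$\mathrm{TPR}(R)=\frac{Q[R\eta]}{p},\qquad \mathrm{FPR}(R)=\frac{Q[R(1-\eta)]}{1-p}.$$
Let $\mathrm{TPR}^*$ be the largest TPR subject to $\mathrm{FPR}\le\alpha$, and define the loss
$$\mathcal L(R)=\max\{\mathrm{FPR}(R)-\alpha,\ \mathrm{TPR}^*-\mathrm{TPR}(R)\}.$$

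For finite measures put $D(\mu\|\nu)=\int(d\mu/d\nu)^2d\nu$ if $\mu\ll\nu$, and $\infty$ otherwise. A baseline shift acts as a translation: $\eta(x)=f(x+b)$ whenever $\theta^Tb=\Delta$. Write $Q_b$ for $Q$ translated by $b$, and $A\mu$ for the image of $\mu$ under a linear map $A$. The *$k$-dimensional overlap coefficient* is
$$\kappa_k=\inf_{b:\,\theta^Tb=\Delta}\ \sup_{A\in\mathbb R^{k\times d}}D(AQ_b\|AP).\tag{1.2}$$
We have $1\le\kappa_1\le\dots\le\kappa_d$. Translating the target orthogonally to $\theta$ does not change these coefficients.

Let $\mathcal M_k(n,m,d,\kappa)$ be the infimum of those $t$ for which some procedure has $\mathbb P\{\mathcal L(\hat R)\le t\}\ge0.9$ in every instance of (1.1) with prevalence $p$ and $\kappa_k\le\kappa$.

**Theorem 1.1.** *Fix $\alpha,p\in(0,1)$.*

*(i) For all $d\ge2$, $\kappa>1$, $n$ and $m$, we have $\mathcal M_1(n,m,d,\kappa)\ge\min(p,1-p)\min(\alpha,1-\alpha)/32$.*

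*(ii) Fix $k\ge2$. If $d>k$, $\kappa\ge2$, $n\ge C(\kappa d)^2$ and $m\ge(d\log d)^2$, then*
$$\mathcal M_k(n,m,d,\kappa)\asymp\sqrt{\frac{\kappa d\log n}{n}}+\frac1{\sqrt m}.$$
*Here $C$ and the implied constants depend only on $\alpha,p,k$.*

The rule behind the upper bound satisfies $\mathrm{FPR}\le\alpha$ with any prescribed confidence, for all $P$ and $Q$ (Theorem 5.1). Overlap affects only its power. When $m\ge2n$, the confidence bounds on which it rests are also nearly optimal for each individual pair $(P,Q)$, including pairs with $\kappa_2=\infty$ (Theorem 7.1).

## 2 Weighting and Dimension Reduction

QZZ proposed to recover $\Delta$ from the prevalence and to reweight the source along an estimated index, which avoids smoothing in $d$ dimensions. Their analysis nevertheless bounds the full density ratio. It also assumes compact supports, three derivatives and, for the TPR, the margin and detection conditions of Tong (2013). The resulting FPR bound is asymptotic and contains $h^2+1/(\sqrt n h)$ for a bandwidth $h$, so it is at best of order $n^{-1/3}$. When $\Delta=0$ their assumptions imply $\kappa_d<\infty$. When $\Delta\ne0$, the translation in (1.2) takes the place of their condition on the range of the shifted index, and we claim no implication between the two.

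Finite-sample type I error control (Tong et al., 2018) and its transfer versions (Kalan et al., 2025) use labeled data from the target. Scott (2019) handled covariate shift with monotone posterior drift without target labels, by constraining the discovery rate instead of the FPR.

D'Amour et al. (2021) showed how restrictive full overlap is in high dimensions. Overlap in a prognostic score or a sufficient reduction is a known substitute (Hansen, 2008; Luo et al., 2017). Theorem 1.1(i) shows that for an unknown index this substitute does not suffice by itself, even when imposed on all candidate scores. Oh (2026) obtained prediction rates for index models under possibly singular Gaussian shifts, from noiseless observations with derivatives. The idea that transfer depends on *pairs* of hypotheses appears in Ben-David et al. (2010).

Our confidence bounds use the pairwise affine construction for unions of convex sets of Cai and Low (2004) and Juditsky and Nemirovski (2020), which builds on Donoho (1994). Proposition 5.1 is an instance of their argument. Armstrong and Kolesár (2021) used the convex theory, conditionally on the design, for treatment effects without overlap. Counting the orderings of a sample goes back to Cover (1967), and was used for monotone single index models by Balabdaoui et al. (2019).

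These tools leave a random quantity that depends on the sample. We bound it by planar overlap, using a norm comparison with a nearly parametric remainder (Corollary 3.1) and an inequality that eliminates the baseline shift (Lemma 3.4). Section 6 shows that the bound is sharp.

## 3 Preliminaries

Fix $\delta\in(0,1)$ and put $\lambda=\log(16/\delta)$. Through Section 5, $C$ denotes absolute constants. A *halfspace* with normal $\vartheta\in\mathbb R^d$ is a set $\{\vartheta^Tx>t\}$ or $\{\vartheta^Tx\ge t\}$ with $t\in[-\infty,\infty]$. A *link* is a nondecreasing map $\mathbb R\to[0,1]$. Let $\mathcal G$ be the class of functions $\psi(\vartheta^Tx)$ with $\psi$ a link. This class is closed under translation, and its upper and lower level sets are halfspaces.

### 3.1 Regret of Threshold Rules

Since $\eta-c=(1-c)\eta-c(1-\eta)$, any two rules satisfy
$$Q[(\eta-c)(R-R')]=(1-c)p\{\mathrm{TPR}(R)-\mathrm{TPR}(R')\}-c(1-p)\{\mathrm{FPR}(R)-\mathrm{FPR}(R')\}.\tag{3.1}$$
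Put $a_0=\min(p,1-p)/4$ and $\gamma=\min(\alpha,1-\alpha)/2$.

**Lemma 3.1.** *Suppose $\eta$ takes values in $\{c-a,c,c+a\}\subset[p-2a_0,p+2a_0]$, where $a>0$, and $Q(\eta\ne c)\le\gamma$. Then every rule satisfies*
$$a\int_{\{\eta\ne c\}}|R-\mathbb 1_{\{\eta>c\}}|\,dQ\le\mathcal L(R),\qquad \alpha-\mathrm{FPR}(R)\le\frac{\mathcal L(R)}{c(1-p)}.$$

*Proof.* As $1-\eta\le2(1-p)$, we have $\mathrm{FPR}(\mathbb 1_{\{\eta>c\}})\le2\gamma\le\alpha\le1-2\gamma\le\mathrm{FPR}(\mathbb 1_{\{\eta\ge c\}})$. Some mixture $R^*$ of these two rules has FPR $\alpha$, and it is optimal by (3.1). The same identity gives
$$a\int_{\{\eta\ne c\}}|R-R^*|\,dQ=(1-c)p\{\mathrm{TPR}^*-\mathrm{TPR}(R)\}+c(1-p)\{\mathrm{FPR}(R)-\alpha\}.$$
The left side is nonnegative, and the two coefficients on the right are positive with sum at most 1. Both claims follow. □

### 3.2 Comparing Empirical and Population Norms

**Lemma 3.2.** *Linear functionals induce at most $M^{2d}$ orderings, ties allowed, on $M$ points of $\mathbb R^d$.*

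*Proof.* An ordering is determined by a face of an arrangement of at most $h=\binom M2$ hyperplanes. The number of faces is at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d\le M^{2d}$. □

Let $\mathcal A_J$ consist of the sets $\bigcup_{l\le J}(H_l\cap H_l')$, where the halfspaces $H_l$ share one normal and the $H'_l$ share another. By Lemma 3.2, its shatter coefficient satisfies $\mathcal S(\mathcal A_J,M)\le M^{4d}(M+1)^{2J}$.

**Lemma 3.3.** *Let $\mu_M$ be the empirical measure of $M\ge2$ independent draws from $\mu$, and put $\varepsilon_J=C\{(d+J)\log M+\lambda\}/M$. With probability at least $1-\delta/8$, for all $J\ge1$ and $E\in\mathcal A_J$,*
$$|\mu E-\mu_ME|\le2\sqrt{\varepsilon_J\max(\mu E,\mu_ME)}.\tag{3.2}$$
*In particular, each of $\mu E$ and $\mu_ME$ is at most twice the other plus $4\varepsilon_J$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). They state that each of $(\mu E-\mu_ME)/\sqrt{\mu E}$ and $(\mu_ME-\mu E)/\sqrt{\mu_ME}$ is at most $2[\{\log\mathcal S(\mathcal A,2M)+\log(4/\delta')\}/M]^{1/2}$, uniformly over a class $\mathcal A$, with probability at least $1-\delta'$. Apply both to $\mathcal A_J$ with $\delta'=2^{-J}\delta/16$ and sum over $J$. The last claim follows from $2\sqrt{xy}\le x/2+2y$. □

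Although $\mathcal G$ is infinite-dimensional, its norms can be compared with a remainder of nearly parametric size.

**Corollary 3.1.** *On the event of Lemma 3.3, all $g_1,g_2\in\mathcal G$ satisfy*
$$\mu(g_1-g_2)^2\le8\mu_M(g_1-g_2)^2+C\,\frac{d\log M+\lambda}{M},\tag{3.3}$$
$$\mu_M|g_1-g_2|\le4\mu|g_1-g_2|+C\,\frac{d\log M+\log^2M+\lambda}{M}.\tag{3.4}$$

*Proof.* Write $h=g_1-g_2$. For $0<a\le1/2$ let $J=\lceil1/a\rceil$ and
$$E_a=\bigcup_{l=1}^J\{g_2<la\}\cap\{g_1>(l+1)a\}\in\mathcal A_J.$$
Then $\{h>2a\}\subset E_a\subset\{h>a\}$; for the first inclusion take $l=\lfloor g_2(x)/a\rfloor+1$. Hence
$$\mu(h>2a)\le2\mu_M(h>a)+C\{(d+1/a)\log M+\lambda\}/M,$$
and the same holds with $\mu$ and $\mu_M$ exchanged. Insert these bounds into
$$\mu h_+^2=\int_0^{1/2}8a\,\mu(h>2a)\,da,\qquad \mu_Mh_+\le\frac2M+2\int_{1/M}^{1/2}\mu_M(h>2a)\,da,$$
and add the corresponding bounds for $-h$. □

### 3.3 Justifying Overlap on Planes

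A *comparison pair* consists of two models
$$g_1=\psi_1(\theta^Tx),\quad\eta_1=\psi_1(\Delta+\theta^Tx),\qquad g_2=\psi_2(\vartheta^Tx),\quad\eta_2=\psi_2(\Delta'+\vartheta^Tx).$$
The first uses the true $(\theta,\Delta)$. The links $\psi_1,\psi_2$ and the parameters $(\vartheta,\Delta')$ are arbitrary.

**Lemma 3.4.** *Let $\theta^Tb=\Delta$, let $h_b(x)=(g_1-g_2)(x+b)$, and let $A$ have rows $\theta^T$ and $\vartheta^T$. For every probability measure $\mu$,*
$$\mu(\eta_1-\eta_2)_+\le\mu|h_b|+|\mu\eta_1-\mu\eta_2|.$$
*Moreover, $Q|h_b|\le\{D(AQ_b\|AP)\,P(g_1-g_2)^2\}^{1/2}$ whenever this $D$ is finite.*

*Proof.* Put $\tilde\eta(x)=g_2(x+b)$, so that $h_b=\eta_1-\tilde\eta$. The functions $\tilde\eta$ and $\eta_2$ differ only in their intercepts, so $\tilde\eta-\eta_2$ does not change sign. Therefore
$$\mu(\tilde\eta-\eta_2)_+=(\mu\tilde\eta-\mu\eta_2)_+\le\mu(\tilde\eta-\eta_1)_++|\mu\eta_1-\mu\eta_2|.$$
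Adding $\mu(\eta_1-\tilde\eta)_+$ gives the first claim. The second is the Cauchy–Schwarz inequality, since $g_1-g_2$ is a function of $Ax$. □

The competing shift $\Delta'$ may move the target far outside the source support. The lemma shows that this does no harm once the prevalences agree.

## 4 Assumptions and the Proposed Rule

We assume only the following.

(A1) Model (1.1) holds for some link $\varphi$, some $\theta\in\mathbb R^d$ and some $\Delta\in\mathbb R$.

(A2) The prevalence $p=Q\eta\in(0,1)$ is known.

(A3) The source pairs $(X_i,Y_i)$, $i\le n$, and the target covariates $Z_j$, $j\le m$, form independent i.i.d. samples, with $n\ge2$ and $m\ge4$.

The link may have jumps and flat parts, the covariates may be discrete or unbounded, and $(\theta,\Delta)$ need not be identifiable.

### 4.1 Data Split and Pairwise Weights

Take two disjoint target subsamples of size $m_0=\min(\lfloor m/2\rfloor,n)$, with empirical measures $\hat Q_1$ and $\hat Q_2$. The source sample is not split. Put $N=n+m_0$ and
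$$\zeta=\sqrt{\frac{\lambda}{2m_0}},\qquad\rho=\sqrt{\frac{6(d+1)\log N+\lambda}{2n}}.$$
On $\mathbb R^n$ use $\langle u,w\rangle=n^{-1}\sum_iu_iw_i$ and its norm. We carry out the following construction for each subsample, whose points we denote by $Z_1,\dots,Z_{m_0}$.

Each $(\vartheta,\Delta')$ induces an ordering $\sigma$ of the $N$ scores $\vartheta^TX_i$ and $\Delta'+\vartheta^TZ_j$. Let $K_\sigma$ be the polytope of risk vectors $(u,v)\in[0,1]^n\times[0,1]^{m_0}$ that are nondecreasing along $\sigma$, are equal on ties, and satisfy $|m_0^{-1}\sum_jv_j-p|\le\zeta$. For a halfspace $H$ put $T_H(v)=m_0^{-1}\sum_j\mathbb 1_H(Z_j)v_j$.

For orderings $\sigma$ and $\tau$, let $w_{\sigma\tau H}\in\mathbb R^n$ minimize
$$F_{\sigma\tau H}(w)=2\rho\|w\|+\max_{K_\tau}\{T_H(v)-\langle w,u\rangle\}-\min_{K_\sigma}\{T_H(v)-\langle w,u\rangle\}.\tag{4.1}$$
Both polytopes contain the constant vector $p$. Hence $F_{\sigma\tau H}(w)\ge2\rho\|w\|$, and a minimizer exists. We select it without using the labels, and so that it depends on $H$ only through the subsample points in $H$. Define
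$$G_{\sigma H}(w)=\langle w,Y\rangle-\rho\|w\|+\min_{K_\sigma}\{T_H(v)-\langle w,u\rangle\},\qquad \ell(H)=\min_\sigma\max_\tau G_{\sigma H}(w_{\sigma\tau H}).$$
The two subsamples give functions $\ell_1$ and $\ell_2$.

### 4.2 Index and Cutoff

*Step 1.* Choose $\hat\eta=\hat\psi(\hat\theta^Tx)\in\mathcal G$ to minimize $\max_H|\hat Q_1[\mathbb 1_H\hat\eta]-\ell_1(H)|$. The minimum is attained, because the restrictions of $\mathcal G$ to the subsample form a finite union of polytopes.

*Step 2.* Let $H_t=\{\hat\theta^Tx>t\}$ and $\bar H_t=\{\hat\theta^Tx\ge t\}$. Consider the totally ordered family of rules
$$R_{t,s}=(1-s)\mathbb 1_{H_t}+s\mathbb 1_{\bar H_t},\qquad t\in\mathbb R,\ s\in[0,1].$$
Put $\zeta'=\zeta+4/\sqrt{m_0}$ and $U(H)=\hat Q_2H-\ell_2(H)+\zeta'$. Call $R_{t,s}$ *certified* if
$$(1-s)U(H_t)+sU(\bar H_t)\le\alpha(1-p).$$
The proposed rule $\hat R$ is the pointwise supremum of the certified rules, or $0$ if there are none.

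## 5 Control of True/False Positive Rate

**Theorem 5.1.** *Under (A1)–(A3), with probability at least $1-\delta$, we have both $\mathrm{FPR}(\hat R)\le\alpha$ and*
$$\mathrm{TPR}^*-\mathrm{TPR}(\hat R)\le\frac{C}{\alpha p(1-p)}\left\{\sqrt{\frac{\kappa_2(d\log n+\lambda)}{n}}+\sqrt{\frac\lambda m}+\frac{d\log m}{m}\right\}.$$

Let $P_n$ be the empirical measure of the $X_i$. For $r=1,2$, let $\Gamma_r$ be the supremum of $\hat Q_r[\mathbb 1_H(\eta_1-\eta_2)]$ over all halfspaces $H$ and all comparison pairs with
$$P_n(g_1-g_2)^2\le4\rho^2,\qquad|\hat Q_r\eta_1-p|\le\zeta,\qquad|\hat Q_r\eta_2-p|\le\zeta.\tag{5.1}$$

**Proposition 5.1.** *For each $r$, with probability at least $1-\delta/4$,*
$$0\le\hat Q_r[\mathbb 1_H\eta]-\ell_r(H)\le\Gamma_r\quad\text{for all halfspaces }H.$$

*Proof.* Let $u^0=(f(X_i))_i$ and $v^0=(\eta(Z_j))_j$, and let $\sigma_0$ be the ordering induced by $(\theta,\Delta)$. By Hoeffding's inequality, $(u^0,v^0)\in K_{\sigma_0}$ except with probability $2e^{-\lambda}=\delta/8$.

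Lemma 3.2, applied to the points $(X_i,0)$ and $(Z_j,1)$, gives at most $N^{2(d+1)}$ orderings. Halfspaces cut out at most $m_0^{2d}(m_0+1)$ subsets of the subsample. So there are at most $N^{6(d+1)}$ weight vectors, all determined by the covariates. Conditionally on the covariates, Hoeffding's inequality shows that all of them satisfy
$$|\langle w,Y-u^0\rangle|\le\rho\|w\|,$$
except with probability $2N^{6(d+1)}e^{-2n\rho^2}=\delta/8$.

On these two events, $G_{\sigma_0H}(w)\le T_H(v^0)$ for every such $w$. Thus $\ell_r(H)\le T_H(v^0)=\hat Q_r[\mathbb 1_H\eta]$.

Conversely, fix $\sigma$ and take $w=w_{\sigma\sigma_0H}$. Then
$$G_{\sigma H}(w)\ge\langle w,u^0\rangle-2\rho\|w\|+\min_{K_\sigma}\{T_H(v)-\langle w,u\rangle\}\ge T_H(v^0)-F_{\sigma\sigma_0H}(w).$$
The polytopes are compact and convex, so the minimax theorem gives
$$\min_wF_{\sigma\sigma_0H}(w)=\max\{T_H(v'-v):(u',v')\in K_{\sigma_0},\ (u,v)\in K_\sigma,\ \|u'-u\|\le2\rho\}.$$
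Monotone interpolation extends any feasible point on the right to a comparison pair satisfying (5.1). The maximum is therefore at most $\Gamma_r$. □

**Proposition 5.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\mathrm{FPR}(\hat R)\le\alpha$ and*
$$\mathrm{TPR}^*-\mathrm{TPR}(\hat R)\le\frac{C}{\alpha p(1-p)}\left\{\Gamma_1+\Gamma_2+\sqrt{\frac{\lambda}{m_0}}+\frac{d\log m_0}{m_0}\right\}.$$
*On $\mathcal E$, the conclusion of Proposition 5.1 holds for $r=1,2$, and that of Lemma 3.3 holds for $P_n$, $\hat Q_1$ and $\hat Q_2$.*

*Proof.* The listed conclusions fail with total probability at most $7\delta/8$. We add one more event.

Condition on $\hat\theta$, which is independent of the second subsample. The sets $H_t,\bar H_t$ are nested. Symmetrization and Doob's $L^2$ inequality therefore bound the expected supremum of $|(\hat Q_2-Q)[\mathbb 1_H(1-\eta)]|$ over these sets by $4/\sqrt{m_0}$. By the bounded differences inequality, the supremum is at most $\zeta'$ except with probability $e^{-\lambda}\le\delta/8$. Let $\mathcal E$ be the intersection of all these events.

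*False positive rate.* Put $\xi_2=\Gamma_2+2\zeta'$. On $\mathcal E$, for $H=H_t$ or $\bar H_t$,
$$Q[\mathbb 1_H(1-\eta)]\le U(H)\le Q[\mathbb 1_H(1-\eta)]+\xi_2.\tag{5.2}$$
So every certified rule has FPR at most $\alpha$. If there are any, their supremum is the limit of a nondecreasing sequence of them, and monotone convergence gives $\mathrm{FPR}(\hat R)\le\alpha$.

*Every cutoff is nearly optimal at its own level.* Since $\eta$ is a candidate in Step 1, we have $|\hat Q_1[\mathbb 1_H(\hat\eta-\eta)]|\le2\Gamma_1$ for all halfspaces. Fix $t$, put $c=\hat\psi(t)$, and let $H$ be $H_t$ or $\bar H_t$. Define
$$W=(\eta-c)(\mathbb 1_{\{\eta>c\}}-\mathbb 1_H)\in[0,1].$$
We have $\hat\eta\ge c$ on $H$ and $\hat\eta\le c$ off $H$. Hence $(\hat\eta-c)(\mathbb 1_{\{\eta>c\}}-\mathbb 1_H)\le0$, and so $\hat Q_1W\le4\Gamma_1$.

For $a>0$, the set $\{W>a\}$ is the disjoint union of $\{\eta>c+a\}\cap H^c$ and $\{\eta<c-a\}\cap H$, both in $\mathcal A_1$. Integrating Lemma 3.3 over $a$ gives
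$$QW\le\xi_1:=8\Gamma_1+C(d\log m_0+\lambda)/m_0.$$
Consequently, for all $t$, $s$ and all rules $R$,
$$Q[(\eta-\hat\psi(t))(R-R_{t,s})]\le\xi_1.\tag{5.3}$$

*True positive rate.* Write $\beta=\alpha(1-p)$. We claim that the regret is at most $2(\xi_1+\xi_2)/(\beta p)$. This is trivial unless $\xi_1+\xi_2\le\beta/2$, which we now assume.

Choose $R^\circ=R_{t,s}$ with $Q[R^\circ(1-\eta)]=\beta-\xi_2$, and put $c=\hat\psi(t)$. By (5.2), $R^\circ$ is certified, so $\hat R\ge R^\circ$. Taking $R=0$ in (5.3) gives
$$\beta-\xi_2=(1-c)QR^\circ-Q[(\eta-c)R^\circ]\le1-c+\xi_1,$$
whence $1-c\ge\beta/2$. For any $R$ with $\mathrm{FPR}(R)\le\alpha$, (3.1) and (5.3) give
$$(1-c)p\{\mathrm{TPR}(R)-\mathrm{TPR}(R^\circ)\}\le\xi_1+c\,\xi_2.$$
This proves the claim. The stated bound follows, since it is trivial when $\lambda>m_0$. □

*Proof of Theorem 5.1.* Work on $\mathcal E$. We may assume that the expression in braces in the theorem is at most 1. For a pair satisfying (5.1), inequality (3.3) gives $P(g_1-g_2)^2\le C\rho^2$. Let $\theta^Tb=\Delta$. Lemma 3.4 and (3.4) yield
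$$\begin{aligned}\hat Q_r[\mathbb 1_H(\eta_1-\eta_2)]&\le\hat Q_r|h_b|+2\zeta\\&\le C\rho\sup_{A\in\mathbb R^{2\times d}}D(AQ_b\|AP)^{1/2}+C\,\frac{d\log m_0+\log^2m_0+\lambda}{m_0}+2\zeta.\end{aligned}$$
The event $\mathcal E$ does not depend on $b$, so we may take the infimum over $b$. As $\log^2m_0\le C\sqrt{m_0}$,
$$\Gamma_r\le C\left\{\sqrt{\kappa_2}\,\rho+\sqrt{\lambda/m_0}+d\log m_0/m_0\right\}.$$
Now apply Proposition 5.2 and $N\le2n$. If $m_0=n$, the last two terms are absorbed by the first. Otherwise $m_0\asymp m$. □

## 6 Lower Bounds

All instances in this section have $\Delta=0$ and prevalence $p$, and we take $b=0$ in (1.2). Constants may depend on $\alpha,p,k$. In Sections 6.1 and 6.2 the laws $P$ and $Q$ are the same for all hypotheses, so those bounds hold even if $P$ and $Q$ are known.

### 6.1 Overlap on Lines

**Proposition 6.1.** *For $d\ge2$ and $\kappa>1$ there are two instances with the same distribution of the data such that $AQ\le\kappa AP$ for every $A\in\mathbb R^{1\times d}$, while the two losses of any rule sum to at least $a_0\gamma/2$.*

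*Proof.* We work in the plane of the first two coordinates. Let $\varepsilon\in(0,1/2)$ and $L>0$. Let $V$ be uniform on the part of the unit circle in the positive quadrant. Independently, let $T$ have density $\{2\operatorname{arsinh}(L)\sqrt{1+t^2}\}^{-1}$ on $[-L,L]$. Let $P_0$ be the law of $TV$, and let $Q_0$ have density
$$\frac{1}{\pi\log(1+\varepsilon^2L^2)\,(1+|x|^2)}\qquad\text{on }|x|\le\varepsilon L.$$

Fix a unit vector $w$. The projection of $Q_0$ on $w$ is supported on $[-\varepsilon L,\varepsilon L]$. Its density is at most $\{\log(1+\varepsilon^2L^2)\sqrt{1+y^2}\}^{-1}$.

Given $s=|w^TV|$, the projection of $P_0$ has density $\{2\operatorname{arsinh}(L)\sqrt{s^2+y^2}\}^{-1}$ on $[-sL,sL]$. Moreover $\varepsilon\le s\le1$ with probability at least $1-2\varepsilon$. The ratio of the projected densities is thus at most
$$\frac{2\operatorname{arsinh}L}{(1-2\varepsilon)\log(1+\varepsilon^2L^2)}\longrightarrow\frac1{1-2\varepsilon}\qquad(L\to\infty).$$
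Choose $\varepsilon$, and then $L$, to make this bound at most $\kappa$.

Let $P$ and $Q$ put mass $1-\gamma$ at the origin and distribute the rest according to $P_0$ and $Q_0$. Take $\varphi(v)=p+a_0\operatorname{sgn}(v)$, with $\operatorname{sgn}(0)=0$, and let $\theta$ be $e_1$ or $e_2$. Both instances have prevalence $p$ by symmetry. They generate the same data, because $\operatorname{sgn}x_1=\operatorname{sgn}x_2$ almost surely under $P$. Under $Q$ the two signs are opposite with probability $\gamma/2$. Adding the first inequality of Lemma 3.1 for the two instances completes the proof. □

### 6.2 The Logarithm

We place many small balls just outside the unit ball. Each can be cut off by a halfspace, but any projection to a lower dimension hides all except a bounded number of them.

**Lemma 6.1.** *Fix $k\ge2$, and let $\nu$ be uniform on the open unit ball of $\mathbb R^{k+1}$. There is $c_k\in(0,1/8]$ with the following property. For each integer $S\ge2$, with $r=c_kS^{4-4k}$, there are vectors $x_*,z_1,\dots,z_S$ and probability measures $\mu_1,\dots,\mu_S$ such that:*

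*(a) For each $j$, we have $z_j^Tx_*=1$; also $z_j^Tx>1$ almost surely under $\mu_j$, and $z_j^Tx<1$ almost surely under $\nu$ and under each $\mu_i$, $i\ne j$.*

*(b) For each linear $A:\mathbb R^{k+1}\to\mathbb R^k$, we have $A\mu_j\le r^{-(k+1)}A\nu$ for all but at most $2k-2$ indices $j$.*

*Proof.* For $t\in[0,1]$ put $s=s(t)=(t,\dots,t^{k-1})$, and define the unit vector
$$z(t)=\frac1{\sqrt2}\left(1,\ \frac{2s}{1+|s|^2},\ \frac{1-|s|^2}{1+|s|^2}\right).$$
Let $z_j=z(j/S)$ and $x_*=\sqrt2e_1$. Writing $\sqrt2z(t)=(1,y_1,\dots,y_k)$, we have $t=y_1/(1+y_k)$ with $1+y_k\ge2/k$. So $t$ is a Lipschitz function of $z(t)$, and $1-z_i^Tz_j\gtrsim S^{-2}$ for $i\ne j$.

For a unit vector $u$, the function $(1+|s(t)|^2)u^Tz(t)$ is a polynomial of degree at most $2k-2$. The polynomials $1,t,\dots,t^{k-1},|s(t)|^2$ are linearly independent. Its supremum norm on $[0,1]$ is therefore bounded below uniformly in $u$. By Lagrange interpolation, any $2k-1$ indices include one with $|u^Tz_j|\gtrsim S^{2-2k}$.

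For small enough $c_k$, it follows that $z_i^Tz_j\le1-4r$ for $i\ne j$, and that each unit $u$ has $(u^Tz_j)^2\ge8r$ for all but at most $2k-2$ indices.

Let $\mu_j$ be uniform on the ball of radius $r$ centered at $(1+2r)z_j$. Then (a) follows from $(1+2r)-r>1$ and $(1+2r)(1-4r)+r<1$.

For (b), take a unit vector $u$ in the kernel of $A$, and an index $j$ with $(u^Tz_j)^2\ge8r$. Slide the $j$th ball along $u$ until its center is orthogonal to $u$. This leaves $A\mu_j$ unchanged. The new center has squared norm at most $(1+2r)^2(1-8r)<(1-r)^2$. The translated ball thus lies inside the unit ball, and its uniform law is at most $r^{-(k+1)}\nu$. □

**Proposition 6.2.** *If $d>k\ge2$, $\kappa\ge2$ and $n\ge C(\kappa d)^2$, then $\mathcal M_k(n,m,d,\kappa)\gtrsim\sqrt{\kappa d\log n/n}$ for every $m$.*

*Proof.* *Covariate laws.* With $S$ to be chosen, put $q=r^{k+1}/(10S)$ and $q'=8kq^2/\kappa\le q$. Define
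$$Q_0=(1-Sq)\nu+q\sum_j\mu_j,\qquad P_0=(1-Sq')\nu+q'\sum_j\mu_j.$$
Given $A$, let $I$ be the exceptional set in Lemma 6.1(b). Then
$$AQ_0\le1.1A\nu+q\sum_{j\in I}A\mu_j,\qquad AP_0\ge0.9A\nu+q'\sum_{j\in I}A\mu_j.$$
By the Cauchy–Schwarz inequality, $D$ is subadditive in the pair of measures. It increases in its first argument and decreases in its second. Hence
$$D(AQ_0\|AP_0)\le\frac{1.21}{0.9}+\frac{2kq^2}{q'}\le1.35+\frac\kappa4\le\kappa.$$

Take $B=\lfloor d/(k+1)\rfloor$ disjoint blocks of $k+1$ coordinates. Let $P$ put mass $1-\gamma$ at the copy of $x_*$ in the first block, and mass $\gamma/B$ on a copy of $P_0$ in each block, with all other coordinates zero. Define $Q$ from $Q_0$ in the same way. Subadditivity gives $D(AQ\|AP)\le\kappa$ for all $A\in\mathbb R^{k\times d}$.

*Hypotheses.* For $\mathbf j\in\{1,\dots,S\}^B$ and $0<a\le a_0$, take
$$\theta_{\mathbf j}=(z_{j_1},\dots,z_{j_B},0),\qquad\varphi(v)=c+a\operatorname{sgn}(v-1),\qquad c=p+a\gamma(1-2q).$$
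The risk is $c$ at the atom, $c+a$ on one ball in each block, and $c-a$ on the remaining mass. The prevalence is $p$, and Lemma 3.1 applies.

Given a rule $R$, let $\hat j_i$ index a ball of block $i$ on which $R$ has the largest average. If $\hat j_i\ne j_i$, the average of $1-R$ on ball $j_i$ and the average of $R$ on ball $\hat j_i$ sum to at least 1. Therefore
$$\mathcal L(R)\ge a\gamma q\,\frac{\#\{i:\hat j_i\ne j_i\}}{B}.\tag{6.1}$$

*Information.* Consider the reference distribution of the data in which the risk is $c$ at the atom and $c-a$ elsewhere. The Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(y)$ is at most $(x-y)^2/\{y(1-y)\}$. So each hypothesis has divergence at most $16nq'a^2/\{p(1-p)\}$ from the reference. Choose $a$ to make this bound equal to $B\log S/16$, that is,
$$a^2q^2=\frac{p(1-p)\,\kappa B\log S}{2048\,k\,n}.\tag{6.2}$$
We have $q\asymp S^{-K}$ with $K=(4k-4)(k+1)+1$. Take $S=\lfloor n^{1/(8K)}\rfloor$, so that $q\gtrsim n^{-1/8}$. Since $\kappa B\le\sqrt n$, we get $a^2\lesssim n^{-1/4}\log n$. For $C$ large, both $a\le a_0$ and $S\ge256$ hold.

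Draw $\mathbf j$ uniformly, and let $s$ be the probability that a procedure recovers at least half of its entries. If the data came from the reference distribution independently of $\mathbf j$, this probability would be at most $2^BS^{-B/2}\le S^{-B/4}$. The data processing inequality gives
$$s\,\frac{B\log S}{4}-\log2\le\frac{B\log S}{16},$$
so $s\le3/4$. By (6.1), under some hypothesis $\mathcal L(\hat R)\ge a\gamma q/2$ with probability at least $1/4$. Now use (6.2), $B\asymp d$ and $\log S\asymp\log n$. □

### 6.3 The Target Sample

**Proposition 6.3.** *If $\kappa\ge2$, then $\mathcal M_k(n,m,d,\kappa)\gtrsim m^{-1/2}$ for all $k$, $n$ and $d$.*

*Proof.* Choose $a\in\{a_0/2,a_0\}$ so that $b_0=1-2\alpha-a/(1-p)$ is nonzero. Take $\theta=e_1$ and $\varphi(v)=p+a\operatorname{sgn}(v)$. Let $Q^{(s)}$ put masses $s,1-2s,s$ on $-e_1,0,e_1$. Put $s_0=\gamma/4$ and $s_1=s_0+c_0/\sqrt m$. Let $P=Q^{(s_0)}$, and let the target be $Q^{(s_0)}$ or $Q^{(s_1)}$.

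For a small constant $c_0$, we have $2s_1\le\gamma$ and $D(Q^{(s_1)}\|P)\le1+1/(2m)$. Both instances then have $\kappa_k\le2$, and Pinsker's inequality bounds the total variation distance between their data distributions by $1/2$.

A procedure with accuracy $t$ must therefore sometimes output a rule $R$ whose loss is at most $t$ in both instances. By Lemma 3.1, such a rule has $R(-e_1)=O(t)$ and $R(e_1)=1-O(t)$, and its FPR is $\alpha+O(t)$ in both. Solving for $R(0)$ gives
$$R(0)=\alpha-\frac{b_0s}{1-2s}+O(t)\qquad\text{for }s=s_0\text{ and }s=s_1.$$
Hence $t\gtrsim s_1-s_0$. □

### 6.4 Proof of Theorem 1.1

In Proposition 6.1, a procedure with accuracy $t$ has both losses at most $t$ with probability at least $0.8$. So $t\ge a_0\gamma/4$, which is (i).

The lower bound in (ii) combines Propositions 6.2 and 6.3. For the upper bound, apply Theorem 5.1 with $\delta=0.1$. We have $\kappa_2\le\kappa_k\le\kappa$, and $d\log m/m\lesssim m^{-1/2}$ when $m\ge(d\log d)^2$. □

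## 7 Analysis under Arbitrary Covariate Laws

Theorem 1.1 concerns the worst case over an overlap class, and a particular pair $(P,Q)$ may be easier than $\kappa_2$ suggests. Fix $P,Q,\theta,\Delta$ and $p$, and define
$$\omega(r)=\sup\{Q[\mathbb 1_H(\eta_1-\eta_2)]:\ P(g_1-g_2)^2\le r^2,\ Q\eta_1=Q\eta_2=p\},$$
where the supremum is over halfspaces and comparison pairs. Put $\omega_n=\omega(n^{-1/2})$. Given $Q(H)$, a lower bound on $Q[\mathbb 1_H\eta]$ certifies both the TPR and the FPR of the linear rule $\mathbb 1_H$.

**Theorem 7.1.** *Assume (A1)–(A3), $m\ge2n$ and $\delta=0.1$. Constants depend only on $\alpha$ and $p$.*

*(i) With probability at least $0.9$, we have $\ell_1(H)-C\rho\le Q[\mathbb 1_H\eta]$ for every halfspace. On the same event, the largest gap in these inequalities and the regret $\mathrm{TPR}^*-\mathrm{TPR}(\hat R)$ are both $\lesssim\sqrt{d\log n}\,(\omega_n+n^{-1/2})$.*

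*(ii) Suppose statistics $\tilde\ell(H)$ satisfy $\mathbb P\{\tilde\ell(H)\le Q[\mathbb 1_H\eta]\}\ge0.9$ for each $H$, in every instance with the given $P$, $Q$ and $p$. Then for some $H$, and some such instance with the given $(\theta,\Delta)$, we have $Q[\mathbb 1_H\eta]-\tilde\ell(H)\gtrsim\omega_n$ with probability at least $0.7$.*

*Proof.* Replacing both links $\psi_i$ by $p+t(\psi_i-p)$, with $0<t\le1$, preserves the prevalence $p$ and multiplies all differences by $t$. Hence $\omega(r/t)\le\omega(r)/t$.

For (i), we have $m_0=n$. Work on $\mathcal E$. Integrating (3.2) over level sets gives $|(\hat Q_r-Q)[\mathbb 1_Hg]|\le C\rho$ for all $g\in\mathcal G$ and all $H$. With (3.3), this shows that a pair satisfying (5.1) has $|Q\eta_i-p|\le C\rho$ and $P(g_1-g_2)^2\le C\rho^2$.

Mixing each link with the constant 0 or 1 restores $Q\eta_i=p$, and changes the link uniformly by at most $C\rho/\min(p,1-p)$. Therefore
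$$\Gamma_r\le\omega(C\rho)+C\rho\lesssim\sqrt{d\log n}\,(\omega_n+n^{-1/2}).$$
Propositions 5.1 and 5.2 now give (i); the bounds on the gap and the regret are trivial if $d\log n>n$.

For (ii), take a pair and a halfspace attaining at least $\omega_n/2$ in the definition of $\omega_n$, and shrink both links with $t=p(1-p)/4$. The two data distributions have Kullback–Leibler divergence at most $4t^2/\{p(1-p)\}\le1/16$. Their total variation distance is thus below $0.2$. Under the first instance, with probability at least $0.7$,
$$\tilde\ell(H)\le Q[\mathbb 1_H\eta_2]\le Q[\mathbb 1_H\eta_1]-t\omega_n/2.\qquad\square$$

**Remark.** Part (ii) is a lower bound for certifying linear rules. We do not claim that the classification regret is optimal for each individual $(P,Q)$.

## 8 Implementation Notes

The inputs are the data, $p$, $\alpha$ and $\delta$. There is no bandwidth and no propensity model. To constrain the TPR and minimize the FPR, exchange the two labels: model (1.1) then holds with $(-\theta,-\Delta)$ and the link $v\mapsto1-\varphi(-v)$.

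The rule requires enumerating hyperplane arrangements and solving $n^{O(d)}$ linear or second-order cone programs. This number is polynomial for fixed $d$ but impractical for large $d$. We do not know whether the rate can be attained in time polynomial in $d$.

The logarithmic lower bound uses the second-moment form of (1.2) and the restriction $k<d$. Theorem 5.1 also applies when $k=d$, or when the planar density ratios are uniformly bounded, but we have not determined whether its logarithm is needed in those cases.

## References

Armstrong, T. B. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica 89*, 1141–1177.

Balabdaoui, F., C. Durot, and H. Jankowski (2019). Least squares estimation in the monotone single index model. *Bernoulli 25*, 3276–3310.

Ben-David, S., J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan (2010). A theory of learning from different domains. *Machine Learning 79*, 151–175.

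Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics 9*, 323–375.

Cai, T. T. and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics 32*, 552–576.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics 15*, 434–439.

D'Amour, A., P. Ding, A. Feller, L. Lei, and J. Sekhon (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics 221*, 644–654.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics 22*, 238–270.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika 95*, 481–488.

Juditsky, A. and A. Nemirovski (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Information and Inference 9*. arXiv:1804.00355.

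Kalan, M. M., Y. Deng, E. J. Neugut, and S. Kpotufe (2025). Neyman–Pearson classification under both null and alternative distributions shift. arXiv:2511.06641.

Luo, W., Y. Zhu, and D. Ghosh (2017). On estimating regression-based causal effects using sufficient dimension reduction. *Biometrika 104*, 51–65.

Oh, S. (2026). Minimax recovery of finite-index maps from finite coordinate observations under Gaussian covariate shift. arXiv:2612.00869.

Qiu, J., Y.-Q. Zhao, and Y. Zheng. Supplementary materials for "Shift-adjusted Neyman–Pearson classifiers via single index modeling (SACSIM)".

Scott, C. (2019). A generalized Neyman–Pearson criterion for optimal domain adaptation. In *Algorithmic Learning Theory*. arXiv:1810.01545.

Tong, X. (2013). A plug-in approach to Neyman–Pearson classification. *Journal of Machine Learning Research 14*, 3011–3040.

Tong, X., Y. Feng, and J. J. Li (2018). Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances 4*, eaao1659.
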